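\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\bS}{{\bm S}}
\newcommand{\bDl}{{\bm \Delta}}
\newcommand{\bG}{{\bm \Gamma}}
\newcommand{\bI}{{\bm I}}
\newcommand{\bD}{{\bm D}}
\newcommand{\bA}{{\bm A}}
\newcommand{\bZ}{{\bm Z}}
\newcommand{\bH}{{\bm H}}
\newcommand{\bU}{{\bm U}}
\newcommand{\bV}{{\bm V}}
\newcommand{\bW}{{\bm W}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bd}{{\bm d}}
\newcommand{\bc}{{\bm c}}
\newcommand{\be}{{\bm e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Minimax Optimal Learning of Differential Graphs From Time-Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of a sparse difference between the inverse power spectral densities (PSDs) of two $p$-dimensional stationary Gaussian time series, each observed $n$ times. The two inverse PSDs may be dense, and rougher than their difference. For the group-penalized D-trace estimator with $M$ windows of $K$ frequencies, Tugnait bounded the squared Frobenius error by order $s^3M\ln(pM)/K$ when $K\gtrsim s^2M^2\ln(pM)$, where $s$ is the number of changed entries. For bounded spectra we improve this to $s(M+\ln p)/K$ when $K\gtrsim s\ln(pM)$. Our analysis needs neither locally constant spectra nor independent Fourier coefficients, and it covers the local linear approximations of the log-sum and SCAD penalties. We then find the minimax rate of the integrated squared error when the PSDs are $\alpha$-H\"older and the difference is $\beta$-H\"older. The rate is the maximum of five terms, three of which are due to the unknown individual spectra. It is attained by a convex D-trace estimator that smooths the PSDs and their difference at two separate scales. The upper and lower bounds agree up to constant factors whenever $6\le s\le p^{1-c_0}$ for a fixed $c_0>0$ and the rate is below a small multiple of $1/\ln^3(np)$.
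\end{abstract}

\section{Introduction}\label{intro}
\IEEEPARstart{T}{he} conditional independence graph of a stationary Gaussian time series $\{\bx(t)\}$ in $\mathbb{R}^p$ has one node for each component series. Two nodes are joined unless the corresponding series are independent given all the others. If $\bS_x(f)=\sum_h\E\{\bx(t+h)\bx^\top(t)\}e^{-\iota2\pi fh}$ is the power spectral density (PSD) matrix, the missing edges are the entries of $\bS_x^{-1}(f)$ that vanish at all frequencies \cite{Dahlhaus2000}.

When a system is recorded under two conditions, one often wants to know only what has changed. The parameter of interest is then
\[
\bDl^\diamond(f)=\bS_y^{-1}(f)-\bS_x^{-1}(f),
\]
whose support is the differential graph. This difference may be sparse although both graphs are dense. Likewise, it may vary slowly with $f$ although both spectra vary quickly. In this paper we determine how accurately $\bDl^\diamond$ can be estimated from one record of length $n$ of each series.

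\subsection{Related Work}
For i.i.d.\ data, direct estimators of a difference of precision matrices were given in \cite{Zhao2014,Yuan2017}, the latter based on the D-trace loss. A minimax rate for that problem, with an additional bound on an $\ell_1$ norm of the difference, is in \cite[Appendix M]{ZhaoMaKolar}.

The closest work is that of Tugnait \cite{Tugnait2025}, whose loss function and penalties we adopt. There the Fourier frequencies are divided into $M$ windows of $K$ points, the PSDs are assumed constant on each window, and a group penalty couples the windows. With $s$ changed entries, \cite[Theorem 1]{Tugnait2025} gives, for the group lasso and with high probability,
\begin{equation}\label{old}
\sum_{k=1}^M\|\hat\bDl_k-\bDl_k^\diamond\|_F^2\lesssim\frac{s^3M\ln(pM)}{K}\quad\mbox{if}\quad K\gtrsim s^2M^2\ln(pM).
\end{equation}
That theorem also treats the log-sum penalty but not SCAD, and it comes with no lower bound. Hellstern {\it et al.}\ \cite{Hellstern2025} estimate the difference at a single frequency and obtain Frobenius error $O(sn^{-1/3})$ under geometrically decaying dependence, without assuming Gaussianity. Debiased inference at a fixed frequency is developed in \cite{Hellstern2026}. We know of no earlier minimax result for differential graphs of time series.

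Several parts of our rate have counterparts elsewhere. Its first two terms have the form known from group-sparse regression and sparse additive models \cite{Lounici2011,Raskutti2012}. The exponents of the other three occur in variance estimation with a rough mean, under fixed design \cite{Wang2008} and random design \cite{Shen2020}, and related exponents occur for heterogeneous treatment effects \cite{Kennedy2024}. In particular, \cite{Shen2020} uses one bandwidth to cancel a nuisance function and another to smooth the target, and proves a lower bound by randomizing the nuisance. We borrow both ideas. Here the nuisance is a large dense matrix function, and the Fourier coefficients are dependent.

\subsection{Our Contributions}
Theorem 1 is a finite-sample error bound for a family of penalized D-trace estimators that includes the estimator of \cite{Tugnait2025}. For bounded spectra it improves the error in (\ref{old}) by a factor of order at least $s^2\min\{M,\ln p\}$, and the sample size requirement by a factor $sM^2$. It also applies to the local linear approximation of SCAD. Theorem 2 replaces locally constant spectra by H\"older conditions and shows that roughness of the individual PSDs enters the bias only at second order. Theorem 3 gives a matching lower bound for all estimators, and thus identifies the minimax rate (\ref{rate}). Its proof hides a smooth change in $\bDl^\diamond$ behind a rapidly varying cross-spectrum built from random unitary matrices.

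\subsection{Notation and Outline}
We write $[p]=\{1,\ldots,p\}$ and $\iota=\sqrt{-1}$. The superscripts $*$ and $H$ denote conjugate and conjugate transpose, and $\be_i$ is the $i$th coordinate vector. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a random vector, $\|{\bm\xi}\|_{L_t}=(\E\|{\bm\xi}\|^t)^{1/t}$. For a matrix function $\bG(f)$, $\bG^{(ij)}$ is its $(i,j)$th entry and $\|\bG\|_2^2=\int_0^{1/2}\|\bG(f)\|_F^2\,df$. The average over $k\in{\cal A}$ is $\avg_{\cal A}$. Positive constants $C,c$ may change from line to line and depend only on the fixed parameters $B,B_1,r,\alpha,\beta,\tau,c_0$ introduced below. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ if also $v\lesssim u$.

The model is described in Sec.\ \ref{SM} and the estimator in Sec.\ \ref{PDTL}. The results are stated in Sec.\ \ref{TA} and proved in the two appendices.

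\section{System Model}\label{SM}
\subsection{Problem Formulation}
We observe $\{\bx(t)\}_{t=1}^n$ and $\{\by(t)\}_{t=1}^n$ from two independent, real, zero-mean, stationary Gaussian series of dimension $p\ge2$. For $\bz\in\{\bx,\by\}$ the discrete Fourier transform (DFT) is
\[
\bd_{zm}=n^{-1/2}\sum_{t=1}^n\bz(t)e^{-\iota2\pi m(t-1)/n}.
\]
Take positive integers $K,M$ with $n/2-2K\le MK<n/2$, so that $MK\asymp n$. For $k\in[M]$, the $k$th {\it window} is ${\cal W}_k=\{(k-1)K+1,\ldots,kK\}$, with center frequency $\tilde f_k=((k-1)K+(K+1)/2)/n$. Define
\[
\hat\bS_{zk}=\frac1K\sum_{m\in{\cal W}_k}\bd_{zm}\bd_{zm}^H,\qquad\bar\bS_{zk}=\E\hat\bS_{zk}.
\]
For a scalar or matrix function we put $\bG_k=\bG(\tilde f_k)$ and $\|\bG\|_M^2=M^{-1}\sum_k\|\bG_k\|_F^2$.

\subsection{Model Assumptions}
Fix $B\ge2$. The conditions below are imposed for $z\in\{x,y\}$ and all $f,f'\in\mathbb{R}$.
\begin{itemize}
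\item[(C1)] $\bS_z(f)\succeq B^{-1}\bI$ and $[\bS_z(f)]_{ii}\le B$ for all $i$. At most $s\ge1$ entries of $\bDl^\diamond$, diagonal entries included, are not identically zero.
\item[(C2)] $\|\bS_z(f)\|\le B$ and $\|\bS_z(f)-\bS_z(f')\|\le B|f-f'|^\alpha$.
\item[(C3)] With $r=\lceil\beta\rceil-1$, we have $\|\partial^l\bDl^\diamond(f)\|_F\le R$ for $0\le l\le r$, and $\|\partial^r\bDl^\diamond(f)-\partial^r\bDl^\diamond(f')\|_F\le R|f-f'|^{\beta-r}$.
\end{itemize}
Here $0<\alpha\le\min\{1,\beta\}$ are fixed, while $p$, $s$ and $R\in[1,\sqrt s\,]$ may grow with $n$. The case $R=1$ describes a change of bounded total size, and $R=\sqrt s$ allows each of the $s$ entries to change by a constant amount. Let ${\cal P}$ be the class of pairs $(\bS_x,\bS_y)$ satisfying (C1)--(C3).

Theorem 1 uses only (C1), which amounts to the boundedness conditions of \cite[Remark 1]{Tugnait2025}. In that theorem, $\Phi\ge1$ is any upper bound on the operator norms of the principal submatrices of $\bS_x(f)$ and $\bS_y(f)$ of order at most $2s+1$. One may always take $\Phi=3Bs$, and $\Phi=B$ if $\|\bS_z(f)\|\le B$.

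\section{Two-Scale Penalized D-Trace Loss}\label{PDTL}
Choose a degree $r\ge0$ and a positive integer $J\le M/(r+1)$. Partition $[M]$ into $J$ {\it bands} ${\cal B}$, each made of $\lfloor M/J\rfloor$ or $\lceil M/J\rceil$ consecutive windows. The frequency interval of ${\cal B}$ is $I_{\cal B}=\bigcup_{k\in{\cal B}}((k-1)K/n,kK/n]$, with the last interval extended to $1/2$. Let ${\cal V}$ be the space of complex functions that are polynomials of degree at most $r$ on each $I_{\cal B}$. Define
\begin{align}
\tilde L(\bDl)&=\frac1M\sum_{k=1}^M\Big[\tr(\hat\bS_{xk}\bDl_k\hat\bS_{yk}\bDl_k^H)-2\,{\rm Re}\tr\big(\bDl_k^H(\hat\bS_{xk}-\hat\bS_{yk})\big)\Big],\nonumber\\
\hat\bDl&\in\arg\min_{\bDl\in{\cal V}^{p\times p}}\Big\{\tilde L(\bDl)+\sum_{i,j=1}^p\lambda_{ij}\|\bDl^{(ij)}\|_M\Big\}.\label{est}
\end{align}
The PSDs are thus smoothed at scale $K/n$, and their inverse difference at scale $1/J$. For $J=M$ and $r=0$, (\ref{est}) is the program of \cite{Tugnait2025} with rescaled weights.

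We consider three choices of weights. The last two are local linear approximations (LLA) \cite{Zou2008} of non-convex penalties at a lasso solution $\bar\bDl$ computed with the same $\lambda$, as in \cite{Tugnait2025}. Put $u_{ij}=\|\bar\bDl^{(ij)}\|_M$.
\begin{itemize}
\item[(1)] {\it Lasso}: $\lambda_{ij}=\lambda$.
\item[(2)] {\it Log-sum}: $\lambda_{ij}=\lambda\epsilon/(u_{ij}+\epsilon)$, where we require $\epsilon\ge\lambda$.
\item[(3)] {\it SCAD}: $\lambda_{ij}=\min\{\lambda,(a_0\lambda-u_{ij})_+/(a_0-1)\}$, where $a_0>2$.
\end{itemize}
In a basis of ${\cal V}$ that is orthonormal for $\|\cdot\|_M$, (\ref{est}) is a convex quadratic with a weighted group lasso penalty, so standard solvers apply. Replacing $\hat\bDl$ by its Hermitian part does not increase its distance to $\bDl^\diamond$.

\section{Theoretical Analysis}\label{TA}
Fix $\tau>2$ and let $\ell=\ln(pM)$. Let $\bD\in{\cal V}^{p\times p}$ be any deterministic function with at most $s$ nonzero entries such that, for a constant $B_1$,
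\begin{equation}\label{Dcond}
\max_k\|\bD_k\|\le B_1,\qquad\max_k\|\bD_k\|_F\le B_1R.
\end{equation}
Its residual in the population estimating equation is measured by
\[
b^2=\frac1M\sum_{k=1}^M\|\bar\bS_{xk}\bD_k\bar\bS_{yk}-\bar\bS_{xk}+\bar\bS_{yk}\|_F^2.
\]
Theorems 1 and 2 are proved in Appendix \ref{appA}.

{\it Theorem 1}. Assume (C1). There are constants $C_1,C_2$ such that if
\begin{align}
n/J&\ge C_1\,\ell\,(s+\ell^2/K^2),\label{ncond}\\
\lambda&\ge C_1\Phi\sqrt{\Big(1+\frac{R^2}K\Big)\frac{J+\ln p}n}+\frac b{\sqrt s},\label{lcond}
\end{align}
then the following holds with probability at least $1-3/p^{\tau-2}$. For each of the three penalties the minimum in (\ref{est}) is attained, and every minimizer satisfies
\[
\|\hat\bDl-\bD\|_M\le C_2\sqrt s\,\lambda .
\]

{\it Remark 1}. {\it Comparison with (\ref{old})}. The analysis in \cite{Tugnait2025} uses the large-sample model in which the $\bd_{zm}$ are independent and proper complex Gaussian, with covariance $\bS_z(\tilde f_k)$ for $m\in{\cal W}_k$. Theorem 1 holds in that model too (see the start of Appendix \ref{appA}). Take $J=M$, $r=0$, $\bD_k=\bDl_k^\diamond$, $B_1=B$ and $R=\sqrt s$. Then $b=0$, and the smallest admissible $\lambda$ gives
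\begin{equation}\label{new}
\sum_{k=1}^M\|\hat\bDl_k-\bDl_k^\diamond\|_F^2\lesssim\frac{\Phi^2s(M+\ln p)}K\quad\mbox{if}\quad K\ge Cs\ln(pM).
\end{equation}
Even with the worst value $\Phi=3Bs$, this bound is smaller than (\ref{old}) by a factor of order at least $\min\{M,\ln p\}$. For bounded spectra it gains a further factor $s^2$. $\;\Box$

We now turn to the exact time series model and the class ${\cal P}$. Define
\[
{\cal U}(J,K)=\frac{s(J+\ln p)}n\Big(1+\frac{R^2}K\Big)+R^2J^{-2\beta}+R^2\Big(\frac Kn\Big)^{4\alpha}
\]
and
\begin{equation}\label{rate}
\rho=\max\bigg\{\frac{s\ln p}n,\;\;R^{\frac2{2\beta+1}}\Big(\frac sn\Big)^{\frac{2\beta}{2\beta+1}},\;\;\frac{R^2}{n^{4\alpha}},\;\;R^2\Big(\frac{s\ln p}{n^2}\Big)^{\frac{4\alpha}{4\alpha+1}},\;\;R^2\Big(\frac s{n^2}\Big)^{\frac{4\alpha\beta}{4\alpha\beta+2\alpha+\beta}}\bigg\}.
\end{equation}
Call the five terms $\rho_1,\ldots,\rho_5$, and let $\zeta=\rho/R^2$.

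{\it Theorem 2}. Let $(\bS_x,\bS_y)\in{\cal P}$ and $r=\lceil\beta\rceil-1$. There are constants $C_3,C_4,c_1$ such that the following hold for each of the three penalties.
\begin{itemize}
\item[(i)] If (\ref{ncond}) holds and $\lambda=C_3\sqrt{{\cal U}(J,K)/s}$, then $\|\hat\bDl-\bDl^\diamond\|_2^2\le C_4\,{\cal U}(J,K)$ with probability at least $1-3/p^{\tau-2}$.
\item[(ii)] If $\rho\le c_1/\ln^3(np)$, then
\begin{equation}\label{tune}
J=\lceil\zeta^{-1/(2\beta)}\rceil,\qquad K=\big\lfloor\min\{R^2,\,n\zeta^{1/(4\alpha)}\}\big\rfloor
\end{equation}
satisfy $K\ge1$, $M\ge(r+1)J$, (\ref{ncond}) and ${\cal U}(J,K)\lesssim\rho$. Hence $\|\hat\bDl-\bDl^\diamond\|_2^2\lesssim\rho$ with the same probability.
\end{itemize}

The next theorem, proved in Appendix \ref{appB}, shows that no estimator has a better rate.

{\it Theorem 3}. Suppose that $6\le s\le p^{1-c_0}$ for a fixed $c_0>0$, and that $\rho\le1$. There is a constant $c_2>0$ such that
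\[
\inf_{\check\bDl}\;\sup_{(\bS_x,\bS_y)\in{\cal P}}P\big(\|\check\bDl-\bDl^\diamond\|_2^2\ge c_2\,\rho\big)\ge\frac12,
\]
where the infimum is over all estimators based on $\{\bx(t),\by(t)\}_{t=1}^n$.

{\it Remark 2}. {\it Convergence Rate}. The term $\rho_1$ is the cost of locating the changed entries, and $\rho_2$ is the cost of estimating $s$ smooth functions. The term $\rho_3$ comes from correlations at lags longer than the record. The terms $\rho_4$ and $\rho_5$ reflect a conflict in the choice of $K$: short windows inflate the variance by $R^2/K$, while long windows cause bias.

If $\alpha\ge\beta/2$ and $\rho\le1$, then $\rho=\max\{\rho_1,\rho_2\}$ by Lemma 6. For $R=\sqrt s$ this is of order $s(n^{-1}\ln p+n^{-2\beta/(2\beta+1)})$. If moreover $\beta\le1$, Theorem 2(i) shows that the one-scale estimator of \cite{Tugnait2025}, with $J=M\asymp\zeta^{-1/(2\beta)}$, attains this rate in the range of Theorem 2(ii).

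If $R=1$, then $\rho_4$ and $\rho_5$ are weighted geometric means of the first three terms. They can be dropped, and any $\alpha\ge1/4$ is harmless. This is no longer so for large changes. For $\alpha=1/4$, $\beta=1$, $p=n$ and $R^2=s\asymp\sqrt n$, the minimax rate is $\rho_5\asymp n^{-1/10}$, whereas $\max\{\rho_1,\rho_2,\rho_3\}\asymp n^{-1/6}$. $\;\Box$

{\it Remark 3}. {\it Graph Recovery}. Let $\nu$ be the smallest nonzero value of $\|(\bDl^\diamond)^{(ij)}\|_2$. As in \cite[Theorem 2]{Tugnait2025}, declare an edge when $\|\hat\bDl^{(ij)}\|_2>\nu/2$. By the triangle inequality this rule is exact when $\|\hat\bDl-\bDl^\diamond\|_2<\nu/2$. It therefore recovers the differential graph on the event of Theorem 2(ii) if $\nu\ge C\sqrt\rho$. We do not claim that this condition on $\nu$ is necessary. $\;\Box$

\section{Conclusion}
We sharpened the error bound and the sample size requirement of the frequency-domain D-trace estimator, and showed that a two-scale version of it is minimax rate optimal over H\"older classes. The individual inverse PSDs need not be sparse, and they do not affect the rate if they are at least half as smooth as their difference.

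Some questions remain. The tuning (\ref{tune}) uses $(s,R,\alpha,\beta)$, and we have not studied data-driven tuning or numerical performance. The upper and lower bounds are matched only for $\alpha\le1$, $6\le s\le p^{1-c_0}$ and $\rho\le c_1/\ln^3(np)$. For the non-convex penalties we analyzed one LLA step from the lasso, and not arbitrary stationary points.

\appendices
\section{Technical Lemmas and Proofs of Theorems 1 and 2}\label{appA}
For a node set ${\cal T}$ with $|{\cal T}|\le2s+1$, let $\sigma_{\cal T}=B$ if $|{\cal T}|=1$ and $\sigma_{\cal T}=\Phi$ otherwise. Apart from Gaussianity and independence of the two series, the proof of Theorem 1 uses only the following two facts.
\begin{itemize}
\item[(F1)] The vector $([\bd_{zm}]_i)_{m\le MK,\,i\in{\cal T}}$ has the law of ${\bm F}{\bm g}$, where ${\bm g}$ is a real standard Gaussian vector and $\|{\bm F}\|^2\le\sigma_{\cal T}$.
\item[(F2)] Jointly in $m\le MK$, $\bd_{zm}$ has the law of $\bd'_{zm}+B^{-1/2}{\bm w}_{zm}$, where the ${\bm w}_{zm}$ are i.i.d.\ standard proper complex Gaussian vectors, independent of $\{\bd'_{zm}\}$.
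\end{itemize}
Fact (F1) holds because the norm of a block Toeplitz covariance matrix is at most the supremum of the norm of its PSD, and the DFT is unitary. For (F2), note that $\bS_z-B^{-1}\bI$ is a PSD. So $\bz$ is, in law, the sum of a stationary Gaussian series and independent white noise, and the DFTs of white noise are i.i.d.\ and proper for $0<m<n/2$. Both facts are immediate in the model of Remark 1.

From here on $t$ denotes a moment order. Put
\[
N=n/J,\qquad t_0=\tau\ln p,\qquad t_1=\tau\ell,\qquad\omega=1+t_1/K .
\]
Each band contains $K|{\cal B}|\asymp N$ frequencies. For large $C_1$, (\ref{ncond}) implies
\begin{equation}\label{tN}
t_1\omega^2\le N .
\end{equation}
The $L_{t_1}$ norm of a maximum of at most $M$ variables is at most $M^{1/t_1}\le e$ times the largest of their $L_{t_1}$ norms. We use this without further comment.

{\it Lemma 1}. If the entries of $\bG$ lie in ${\cal V}$, then $\sup_{f\in I_{\cal B}}\|\bG(f)\|_F^2\lesssim\avg_{\cal B}\|\bG_k\|_F^2$ for every band. Consequently $\|\bG\|_2\lesssim\|\bG\|_M$, and for $v\in{\cal V}$ and $w_k\ge0$,
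\begin{equation}\label{weight}
\frac1M\sum_k|v_k|^2w_k\lesssim\|v\|_M^2\,\max_{\cal B}\avg_{\cal B}w_k .
\end{equation}
{\it Proof}. Let $h=\lfloor|{\cal B}|/(r+1)\rfloor\ge|{\cal B}|/(2r+2)$. The first $(r+1)h$ centers in the band split into $h$ arithmetic progressions of $r+1$ points, with spacing $hK/n\ge c|I_{\cal B}|$. The Lagrange basis polynomials of each progression are bounded by $C$ on $I_{\cal B}$. Hence $\sup_{I_{\cal B}}\|\bG\|_F^2$ is at most $C$ times the sum of $\|\bG_k\|_F^2$ over any one progression. Averaging over the progressions gives the first claim, and summing over bands gives the other two. $\quad\blacksquare$

{\it Lemma 2}. Let $\bA_m$, $m\le MK$, be deterministic matrices of a common size with $p$ columns, whose columns outside ${\cal T}$ vanish. For $t\ge1$ define
\[
{\cal N}_t(\{\bA_m\})=\Big(\sum_m\|\bA_m\|_F^2\Big)^{1/2}+\sqrt t\,\Big\|\sum_m\bA_m\bA_m^H\Big\|^{1/2}.
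\]
Let $\bc_k\in\mathbb{C}^p$ be deterministic, and let $u_m=\bd_{zm}^H\bc_k$ for $m\in{\cal W}_k$. Then
\begin{align}
\Big\|\sum_m\bA_m\bd_{zm}\Big\|_{L_t}&\lesssim\sqrt{\sigma_{\cal T}}\;{\cal N}_t(\{\bA_m\}),\label{g1}\\
\Big\|\sum_m\bA_m\big(\bd_{zm}u_m-\E\{\bd_{zm}u_m\}\big)\Big\|_{L_t}&\lesssim\sqrt{\sigma_{\cal T}}\;\big\|{\cal N}_t(\{u_m\bA_m\})\big\|_{L_t}.\label{g2}
\end{align}
If the $\bc_k$ are supported in ${\cal T}$, then for any nonempty ${\cal A}\subseteq[M]$,
\begin{equation}\label{g3}
\big\|(\avg_{\cal A}\bc_k^H\hat\bS_{zk}\bc_k)^{1/2}\big\|_{L_t}\lesssim\sqrt{\sigma_{\cal T}}\Big[(\avg_{\cal A}\|\bc_k\|^2)^{1/2}+\sqrt{\frac t{K|{\cal A}|}}\,\max_{k\in{\cal A}}\|\bc_k\|\Big].
\end{equation}
{\it Proof}. Gaussian concentration gives $\|\bA{\bm g}\|_{L_t}\le\|\bA\|_F+C\sqrt t\|\bA\|$ for any matrix $\bA$. With (F1) this proves (\ref{g1}).

For (\ref{g2}) we use standard Gaussian decoupling. Write the uncentered sum as $\Xi(\bz,\bz)$, where $\Xi(\bz,\bz')=\sum_m\bA_m\bd_{zm}\,u_m(\bz')$ is real-bilinear. Let $\bz'$ be an independent copy of $\bz$. By Jensen's inequality, the left side of (\ref{g2}) is at most the $L_t$ norm of
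\[
\Xi(\bz,\bz)-\Xi(\bz',\bz')=\Xi(\bz_+,\bz_-)+\Xi(\bz_-,\bz_+),\qquad\bz_\pm=(\bz\pm\bz')/\sqrt2 .
\]
The series $\bz_\pm$ are again independent copies of $\bz$. Now apply (\ref{g1}) to each term, conditionally on its second argument.

Finally, (\ref{g3}) is (\ref{g1}) with $\bA_m=(K|{\cal A}|)^{-1/2}\be_m\bc_k^H$ for $m\in{\cal W}_k$, $k\in{\cal A}$, and $\bA_m={\bm0}$ otherwise. $\quad\blacksquare$

For fixed $j$ let $w_k=[\hat\bS_{yk}]_{jj}$. Applying (\ref{g3}) with $\bc_k=\be_j$ to a band and to single windows, we get
\begin{equation}\label{wk}
\|(\avg_{\cal B}w_k)^{1/2}\|_{L_{t_1}}\lesssim1,\qquad\|\max_kw_k^{1/2}\|_{L_{t_1}}\lesssim\sqrt\omega .
\end{equation}

We next bound the gradient of the loss at $\bD$. Let ${\bm G}_k=\hat\bS_{xk}\bD_k\hat\bS_{yk}-\hat\bS_{xk}+\hat\bS_{yk}$. By independence of the two series, $b^2=M^{-1}\sum_k\|\E{\bm G}_k\|_F^2$. Let ${\bm\varphi}_k\in\mathbb{R}^{(r+1)J}$ collect the values at $\tilde f_k$ of a real basis of ${\cal V}$ that is orthonormal for $\|\cdot\|_M$. Define
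\[
{\bm\xi}_{ij}=\frac1M\sum_k{\bm\varphi}_k[{\bm G}_k-\E{\bm G}_k]_{ij}.
\]

{\it Lemma 3}. Under (C1), (\ref{Dcond}) and (\ref{tN}), with probability at least $1-p^{2-\tau}$,
\[
\max_{i,j}\|{\bm\xi}_{ij}\|\lesssim\Phi\sqrt{(1+R^2/K)(J+\ln p)/n}.
\]
{\it Proof}. With ${\bm E}_{zk}=\hat\bS_{zk}-\bar\bS_{zk}$ we have
\begin{equation}\label{split}
{\bm G}_k-\E{\bm G}_k={\bm E}_{xk}(\bD_k\hat\bS_{yk}-\bI)+(\bar\bS_{xk}\bD_k+\bI){\bm E}_{yk}.
\end{equation}
The first term contributes ${\bm\xi}'=M^{-1}\sum_k{\bm\varphi}_k\be_i^\top{\bm E}_{xk}\bc_k$ to ${\bm\xi}_{ij}$, where $\bc_k=(\bD_k\hat\bS_{yk}-\bI)\be_j$. The $\bc_k$ depend only on $\by$. They are supported in the set ${\cal T}$ consisting of $j$ and the at most $2s$ nodes that index nonzero entries of $\bD$.

Condition on $\by$ and apply (\ref{g2}) with $\bA_m={\bm\varphi}_k\be_i^\top/(MK)$ for $m\in{\cal W}_k$. These matrices have a single nonzero column. The matrix
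\[
\sum_m|u_m|^2\bA_m\bA_m^H=\frac1{M^2K}\sum_k(\bc_k^H\hat\bS_{xk}\bc_k)\,{\bm\varphi}_k{\bm\varphi}_k^\top
\]
has norm at most $Cn^{-1}\max_{\cal B}\avg_{\cal B}\bc_k^H\hat\bS_{xk}\bc_k$ by (\ref{weight}). Its trace is at most $(r+1)J$ times its norm. Integrating over $\by$ and using $t_0\le t_1$, and then applying (\ref{g3}) conditionally on $\by$, we obtain
\begin{align}
\|{\bm\xi}'\|_{L_{t_0}}&\lesssim\sqrt{\frac{J+t_0}n}\,\max_{\cal B}\big\|(\avg_{\cal B}\bc_k^H\hat\bS_{xk}\bc_k)^{1/2}\big\|_{L_{t_1}}\nonumber\\
&\lesssim\sqrt{\frac{\Phi(J+t_0)}n}\Big[\max_{\cal B}\big\|(\avg_{\cal B}\|\bc_k\|^2)^{1/2}\big\|_{L_{t_1}}+\sqrt{\frac{t_1}N}\max_k\|\bc_k\|_{L_{t_1}}\Big].\label{xi}
\end{align}

Write $\bc_k=(\bD_k\bar\bS_{yk}-\bI)\be_j+\bD_k{\bm E}_{yk}\be_j$. The first part has norm at most $C\sqrt\Phi$. Indeed, it involves only the principal submatrix $\bS$ of $\bar\bS_{yk}$ on ${\cal T}$, and $\|\bS\be_j\|^2\le\|\bS\|\,[\bS]_{jj}\le\Phi B$ by (F1). For the second part, apply (\ref{g2}) to $\by$ with $u_m=\bd_{ym}^H\be_j$ and $\bA_m=(\be_k\otimes\bD_k)/(K\sqrt{|{\cal A}|})$ for $m\in{\cal W}_k$, $k\in{\cal A}$. The matrix $\sum_m|u_m|^2\bA_m\bA_m^H$ is block diagonal with blocks $w_k\bD_k\bD_k^H/(K|{\cal A}|)$. By (\ref{Dcond}) and (\ref{wk}),
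\[
\big\|(\avg_{\cal A}\|\bD_k{\bm E}_{yk}\be_j\|^2)^{1/2}\big\|_{L_{t_1}}\lesssim\sqrt\Phi\Big[\frac R{\sqrt K}\big\|(\avg_{\cal A}w_k)^{1/2}\big\|_{L_{t_1}}+\sqrt{\frac{t_1\omega}{K|{\cal A}|}}\,\Big].
\]
By (\ref{tN}) and (\ref{wk}), this is at most $C\sqrt\Phi(1+R/\sqrt K)$ when ${\cal A}$ is a band, and at most $C\omega\sqrt\Phi(1+R/\sqrt K)$ when $|{\cal A}|=1$. Since $\omega\sqrt{t_1/N}\le1$, the bracket in (\ref{xi}) is at most $C\sqrt\Phi(1+R/\sqrt K)$.

The $(i,j)$th entry of the second term in (\ref{split}) is the conjugate of $\be_j^\top{\bm E}_{yk}(\bD_k^H\bar\bS_{xk}+\bI)\be_i$. It is covered by (\ref{xi}) with the two series interchanged and with deterministic vectors $\bc_k$ of norm at most $C\sqrt\Phi$. Finally, $P(\|{\bm\xi}_{ij}\|>e\|{\bm\xi}_{ij}\|_{L_{t_0}})\le p^{-\tau}$ by Markov's inequality, and a union bound over $(i,j)$ completes the proof. $\quad\blacksquare$

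The next lemma is a restricted strong convexity property in the sense of \cite{Negahban2012}. Its proof combines the small-ball method \cite{KM2015}, which (F2) makes available for dependent data, with Maurey's sampling argument as used in \cite{Oliveira2016,LM2017}. Define
\[
{\cal Q}(\bG)=\frac1M\sum_k\tr(\hat\bS_{xk}\bG_k\hat\bS_{yk}\bG_k^H),\qquad{\cal R}(\bG)=\sum_{i,j}\|\bG^{(ij)}\|_M .
\]

{\it Lemma 4}. Under (C1) and (\ref{ncond}) with $C_1$ large, there is a constant $\kappa>0$ such that, with probability at least $1-2p^{2-\tau}$,
\[
{\cal Q}(\bG)\ge\kappa\|\bG\|_M^2-C\frac\ell N\,{\cal R}(\bG)^2\quad\mbox{for all }\bG\in{\cal V}^{p\times p}.
\]
Neither $\kappa$ nor $C$ depends on $C_1$.

{\it Proof}. Let $\mu=\lfloor c_*N/\ell\rfloor$, where $c_*$ is a small constant chosen below. For large $C_1$ we have $\mu\ge1$.

{\it Step 1: sparse functions}. Let $k(m)$ be the window containing $m$, and let $\pi_h$, $h\in[K]$, be the cyclic shift by $h$ within every window. For a band ${\cal B}$,
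\begin{equation}\label{shift}
\avg_{\cal B}\tr(\hat\bS_{xk}\bG_k\hat\bS_{yk}\bG_k^H)=\frac1K\sum_{h=1}^K\frac1{K|{\cal B}|}\sum_{m:\,k(m)\in{\cal B}}|\bd_{xm}^H\bG_{k(m)}\bd_{y,\pi_h(m)}|^2 .
\end{equation}
Use (F2) and condition on all the $\bd'_{zm}$. For fixed $h$, the pairs $(\bd_{xm},\bd_{y,\pi_h(m)})$ are then independent.

Consider one such pair $(\bd_x,\bd_y)$ and a fixed matrix $\bA$ with $\|\bA\|_F^2\ge1/2$. A standard proper Gaussian vector ${\bm w}$ satisfies $\E\|\bA{\bm w}\|^4\le2\|\bA\|_F^4$. By the Paley--Zygmund inequality, $\|\bA{\bm w}\|^2\ge\|\bA\|_F^2/2$ with probability at least $1/8$. Since ${\bm w}$ is symmetric and $\max_\pm\|{\bm u}\pm{\bm v}\|\ge\|{\bm v}\|$, we get $\|\bA\bd_y\|^2\ge1/(4B)$ with probability at least $1/16$. Given $\bd_y$, the variable ${\rm Re}(\bd_x^H\bA\bd_y)$ is Gaussian with variance $\|\bA\bd_y\|^2/(2B)$. Whatever its mean, its modulus exceeds its standard deviation with probability at least $1/4$. Thus
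\begin{equation}\label{sb}
P\big(|{\rm Re}(\bd_x^H\bA\bd_y)|\ge1/(3B)\big)\ge1/64 .
\end{equation}

Fix ${\cal B}$, $h$ and a set of $\min\{\mu,p^2\}$ entries. Consider all $\bG\in{\cal V}^{p\times p}$ supported on this set with $\avg_{\cal B}\|\bG_k\|_F^2=1$. Let $Y(\bG)$ be the number of $m$ in the band with $|{\rm Re}(\bd_{xm}^H\bG_{k(m)}\bd_{y,\pi_h(m)})|\ge1/(3B)$. By Lemma 1, $\|\bG_k\|_F^2\le C$ on the band, so $\|\bG_k\|_F^2\ge1/2$ for at least a fraction $1/(2C)$ of its windows. Hence (\ref{sb}) gives $\E Y(\bG)\ge c'N$ for a constant $c'>0$.

The real part above is the inner product of the at most $2(r+1)\mu$ real coefficients of $\bG$ on the band with a feature vector determined by $m$ and the $m$th pair. The events counted by $Y$ are therefore unions of two half-spaces in the feature space, and they form a class of VC dimension at most $C\mu$. The VC inequality \cite[Theorem 8.3.23]{Vershynin2018}, whose proof by symmetrization and chaining needs only independence, gives
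\[
\E\sup_{\bG}|Y(\bG)-\E Y(\bG)|\le C\sqrt{\mu N}\le c'N/4
\]
for small $c_*$. By the bounded differences inequality, $\inf_{\bG}Y(\bG)\ge c'N/2$ except with probability $e^{-c''N}$.

There are at most $M$ bands, $K\le N$ shifts and $p^{2\mu}$ supports. For small $c_*$ and large $C_1$ we have $MNp^{2\mu}e^{-c''N}\le p^{-\tau}$. This bound does not depend on the conditioning. By (\ref{shift}), homogeneity and summation over bands, with probability at least $1-p^{-\tau}$,
\begin{equation}\label{sparse}
{\cal Q}(\bG)\ge\kappa\|\bG\|_M^2\quad\mbox{whenever $\bG\in{\cal V}^{p\times p}$ has at most $\mu$ nonzero entries.}
\end{equation}

{\it Step 2: single entries}. If $\bG=v\,\be_i\be_j^\top$ with $v\in{\cal V}$, then (\ref{weight}) gives ${\cal Q}(\bG)\lesssim\|v\|_M^2\max_{\cal B}\avg_{\cal B}(w_k[\hat\bS_{xk}]_{ii})$. Apply (\ref{g3}) conditionally on $\by$ with $\bc_k=w_k^{1/2}\be_i$, and then use (\ref{wk}). The square root of the maximum has $L_{t_1}$ norm at most $C(1+\sqrt{t_1\omega/N})\le C$. So, with probability at least $1-p^{2-\tau}$, we have ${\cal Q}(\bG)\le C\|\bG\|_M^2$ for all $\bG$ with one nonzero entry.

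{\it Step 3: general functions}. Fix data for which Steps 1 and 2 hold, and let $\bG\ne{\bm0}$. Draw $(i,j)$ with probability $P_{ij}=\|\bG^{(ij)}\|_M/{\cal R}(\bG)$, and form $P_{ij}^{-1}\bG^{(ij)}\be_i\be_j^\top$. This random function has mean $\bG$ and $\|\cdot\|_M$ norm ${\cal R}(\bG)$. Let $\bG'$ be the average of $\mu$ independent copies. Taking expectations over the draws,
\[
\kappa\|\bG\|_M^2\le\kappa\,\E\|\bG'\|_M^2\le\E{\cal Q}(\bG')\le{\cal Q}(\bG)+C\,{\cal R}(\bG)^2/\mu ,
\]
by Jensen's inequality, (\ref{sparse}) and Step 2. $\quad\blacksquare$

{\it Proof of Theorem 1}. Work on the events of Lemmas 3 and 4. For large $C_1$, (\ref{lcond}) gives $\max\|{\bm\xi}_{ij}\|\le\lambda/8$ and $b\le\lambda\sqrt s$. For $\bG\in{\cal V}^{p\times p}$ we then have
\[
\tilde L(\bD+\bG)-\tilde L(\bD)={\cal Q}(\bG)+\frac2M{\rm Re}\sum_k\tr(\bG_k^H{\bm G}_k)\ge{\cal Q}(\bG)-2\lambda\sqrt s\,\|\bG\|_M-\frac\lambda4{\cal R}(\bG).
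\]
All weights lie in $[0,\lambda]$. Suppose that a set ${\cal S}$ of at most $s'$ entries, $s'\ge s$, contains the support of $\bD$, and that $\lambda_{ij}\ge\lambda/2$ outside ${\cal S}$. Then the penalty at $\bD+\bG$ minus the penalty at $\bD$ is at least $\frac\lambda2{\cal R}(\bG)-\frac32\lambda\sqrt{s'}\|\bG\|_M$. If the objective at $\bD+\bG$ does not exceed its value at $\bD$, it follows that
\[
{\cal Q}(\bG)+\frac\lambda4{\cal R}(\bG)\le\frac72\lambda\sqrt{s'}\,\|\bG\|_M .
\]
As ${\cal Q}\ge0$, this gives ${\cal R}(\bG)\le14\sqrt{s'}\|\bG\|_M$. If $s'\le(1+49/\kappa^2)s$, then Lemma 4 and (\ref{ncond}) yield ${\cal Q}(\bG)\ge\frac\kappa2\|\bG\|_M^2$ for large $C_1$. Therefore
\begin{equation}\label{final}
\|\bG\|_M\le7\lambda\sqrt{s'}/\kappa .
\end{equation}
The sublevel set at $\bD$ is thus compact. A minimizer exists, and every minimizer obeys (\ref{final}).

For the lasso, take ${\cal S}$ to be the support of $\bD$ and $s'=s$. By (\ref{final}), at most $49s/\kappa^2$ entries outside this support have $u_{ij}>\lambda$. For log-sum and SCAD, add these entries to ${\cal S}$. Both penalties have $\lambda_{ij}\ge\lambda/2$ when $u_{ij}\le\lambda$, so (\ref{final}) holds with $s'=(1+49/\kappa^2)s$. $\quad\blacksquare$

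For Theorem 2 we need a bound on the bias and a reformulation of (\ref{rate}).

{\it Lemma 5}. Let $(\bS_x,\bS_y)\in{\cal P}$ and $\gamma=\min\{2\alpha,\beta\}$. For every $k$,
\[
\|\bar\bS_{xk}\bDl_k^\diamond\bar\bS_{yk}-\bar\bS_{xk}+\bar\bS_{yk}\|_F\lesssim R\big((K/n)^\gamma+n^{-1/2}\big).
\]
{\it Proof}. The mean of $\bd_{zm}\bd_{zm}^H$ is $\int_{-1/2}^{1/2}F_n(u)\bS_z(m/n+u)\,du$, where the Fej\'er kernel $F_n$ is an even probability density with $F_n(u)\le1/(4nu^2)$. Hence $\bar\bS_{zk}=\E\bS_z(\tilde f_k+X)$ with $X=X_1+X_2$. Here $X_1$ is uniform on $\{m/n-\tilde f_k:m\in{\cal W}_k\}$, and $X_2$ is independent of $X_1$ with density $F_n$. Note that $\E X=0$, $|X|\le1$ and $|X_1|\le K/n$. For $0<g\le1/2$, splitting the integral at $|u|=1/n$ gives $\E|X_2|^g\le2n^{-g}$. With $g=\min\{\gamma,1/2\}$ we get
\[
\E|X|^\gamma\lesssim(K/n)^\gamma+n^{-1/2}.
\]

Let $\bS_x,\bS_y,\bDl^\diamond$ stand for their values at $\tilde f_k+X$. Since $\bS_x-\bS_y=\bS_x\bDl^\diamond\bS_y$,
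\[
\bar\bS_{xk}-\bar\bS_{yk}-\bar\bS_{xk}\bDl_k^\diamond\bar\bS_{yk}=\E\{(\bS_x-\bar\bS_{xk})\bDl_k^\diamond(\bS_y-\bar\bS_{yk})\}+\E\{\bS_x(\bDl^\diamond-\bDl_k^\diamond)\bS_y\}.
\]
By (C2), $\|\bS_z-\bar\bS_{zk}\|\le B(|X|^\alpha+\E|X|^\alpha)$, so the first term has Frobenius norm at most $CR\,\E|X|^{2\alpha}$. If $\beta\le1$, the second has norm at most $CR\,\E|X|^\beta$. If $\beta>1$, replace $\bDl^\diamond-\bDl_k^\diamond$ by $X\,\partial\bDl^\diamond(\tilde f_k)$, at a cost of $CR\,\E|X|^{\min\{\beta,2\}}$. Then replace $\bS_x,\bS_y$ by their values at $\tilde f_k$, at a cost of $CR\,\E|X|^{1+\alpha}$. What remains vanishes because $\E X=0$. All these exponents are at least $\gamma$. $\quad\blacksquare$

{\it Lemma 6}. Let $\rho\le1$, $\Lambda=\max\{\ln p,\zeta^{-1/(2\beta)}\}$ and $K_*=n\zeta^{1/(4\alpha)}$. Then
\begin{equation}\label{three}
\rho\ge s\Lambda/n,\qquad K_*\ge1,\qquad\zeta K_*\ge s\Lambda/n .
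\end{equation}
These are equalities exactly when $\rho=\max\{\rho_1,\rho_2\}$, $\rho=\rho_3$ and $\rho=\max\{\rho_4,\rho_5\}$, respectively. If $\alpha\ge\beta/2$, then $\rho=\max\{\rho_1,\rho_2\}$.

{\it Proof}. Rearranged, the five inequalities $\rho\ge\rho_i$ read
\[
\rho\ge\frac{s\ln p}n,\quad\rho\ge\frac sn\zeta^{-1/(2\beta)},\quad K_*\ge1,\quad\zeta K_*\ge\frac{s\ln p}n,\quad\zeta K_*\ge\frac sn\zeta^{-1/(2\beta)},
\]
and equality is preserved. Suppose that $\alpha\ge\beta/2$ and $\rho>s\Lambda/n$. As $\zeta\le1$, we have $K_*\ge n/\Lambda>s/\rho\ge R^2$. Then all three inequalities in (\ref{three}) are strict, which is impossible. $\quad\blacksquare$

{\it Proof of Theorem 2}. (i) On each $I_{\cal B}$, let $\bD$ be the polynomial that interpolates $\bDl^\diamond$ at the midpoints of $r+1$ equal subintervals. Interpolation preserves zero entries, has a bounded Lebesgue constant, and reproduces the Taylor polynomial of degree $r$. Also $\|\bDl^\diamond(f)\|\le B$ by (C1), and $|I_{\cal B}|\lesssim1/J$. So (\ref{Dcond}) holds with a constant $B_1$, and $\sup_f\|\bD(f)-\bDl^\diamond(f)\|_F\lesssim RJ^{-\beta}$. By Lemma 5, $K/n\le1/J$ and $R^2\le s$,
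\[
b^2\lesssim R^2J^{-2\beta}+R^2(K/n)^{4\alpha}+s/n\le{\cal U}(J,K).
\]
With $\Phi=B$, condition (\ref{lcond}) holds for large $C_3$. Theorem 1 and Lemma 1 give $\|\hat\bDl-\bD\|_2^2\lesssim{\cal U}(J,K)$, and the triangle inequality proves (i).

(ii) For the choice (\ref{tune}) we have $J+\ln p\le3\Lambda$. By (\ref{three}), $K\ge1$, and so $1/K\le2/R^2+2/K_*$. Hence
\[
\frac{s(J+\ln p)}n\Big(1+\frac{R^2}K\Big)\lesssim\frac{s\Lambda}n+\frac{R^2s\Lambda}{nK_*}\le2\rho .
\]
Each of the other two terms of ${\cal U}$ is at most $R^2\zeta=\rho$. Finally, $n/J\ge s/(3\rho)\ge s\ln^3(np)/(3c_1)$. For small $c_1$ this implies (\ref{ncond}) and, since $K\le s$, also $M\ge(r+1)J$. $\quad\blacksquare$

\section{Proof of Theorem 3}\label{appB}
We use $\Lambda$ and $K_*$ from Lemma 6, and $J=\lceil\zeta^{-1/(2\beta)}\rceil$. Let $q=\lfloor s/6\rfloor\asymp s$ and $p_1=\lfloor p/2\rfloor-2q\ge q$.

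It is convenient to construct proper complex Gaussian series of dimension $2q+p_1$. If such a series $\bz$ has PSD $\bS(f)$, then the real series $\sqrt2({\rm Re}\,\bz,{\rm Im}\,\bz)$ has PSD
\[
{\bm O}\diag\big(\bS(f),\bS^*(-f)\big){\bm O}^H,\qquad{\bm O}=\frac1{\sqrt2}\begin{bmatrix}\bI&\bI\\-\iota\bI&\iota\bI\end{bmatrix}.
\]
As ${\bm O}$ is unitary, eigenvalue bounds and operator-norm H\"older constants are preserved. If the difference $\bDl(f)$ of two complex inverse PSDs is real and even in $f$, the difference for the real series is $\diag(\bDl,\bDl)$. For odd $p$ we append an independent unit white coordinate to both series. We say that a complex pair lies in ${\cal P}$ if the resulting real pair does.

For a 1-periodic matrix function $\bZ$, let ${\sf T}_n(\bZ)$ be the block Toeplitz matrix with blocks $\int_0^1\bZ(f)e^{\iota2\pi f(j-j')}df$, $j,j'\in[n]$. The covariance of $n$ samples of a series with PSD $\bS$ is ${\sf T}_n(\bS)$. We use the standard bounds
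\begin{equation}\label{toep}
\|{\sf T}_n(\bZ)\|\le\sup_f\|\bZ(f)\|,\qquad\|{\sf T}_n(\bZ)\|_F^2\le n\int_0^1\|\bZ(f)\|_F^2\,df .
\end{equation}
If two PSDs have eigenvalues in $[1/2,2]$, so do their Toeplitz matrices. The Kullback--Leibler divergence between the two laws of $n$ samples then satisfies
\begin{equation}\label{klg}
\KL\lesssim\|{\sf T}_n(\bS-\bS')\|_F^2\le n\int_0^1\|\bS(f)-\bS'(f)\|_F^2\,df .
\end{equation}

{\it Lemma 7}. There is a finite set ${\cal H}$ of even, 1-periodic, diagonal $p_1\times p_1$ matrix functions with the following properties. Each $\bH\in{\cal H}$ has exactly $q$ nonzero entries. These take values in $[1/2,1]$, and their $l$th derivatives are bounded by $CJ^l$ for $l\le r+1$. Distinct members satisfy $\|\bH-\bH'\|_2^2\ge cq$, and $\ln|{\cal H}|\ge\max\{5,cs\Lambda\}$.

{\it Proof}. Fix a nonzero smooth function $\psi$ with support in $(0,1)$ and values in $[0,1]$. For $i\le q$ and $|f|\le1/2$, let
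\[
[\bH(f)]_{ii}=\frac12+\frac12\sum_{j=1}^{64J}v_{ij}\,\psi(128J|f|-j+1),\qquad v_{ij}\in\{0,1\}.
\]
The Varshamov--Gilbert lemma \cite[Lemma 2.9]{Tsybakov2009} gives $2^{8qJ}$ arrays $(v_{ij})$ at pairwise Hamming distance at least $8qJ$. This family has the required separation, and $\ln|{\cal H}|\ge5qJ$. It suffices if $p$ is bounded by a constant.

For larger $p$, the condition $s\le p^{1-c_0}$ gives $p_1\ge4q$ and $\ln(p_1/q)\ge c\ln p$. By \cite[Lemma 4.10]{Massart2007}, there are at least $\exp(cq\ln(p_1/q))$ subsets of $[p_1]$ of size $q$ whose pairwise symmetric differences have size at least $q/2$. Their coordinate projections form a second family, constant in $f$. Take the larger of the two families. $\quad\blacksquare$

Let $\theta\in(0,1/4]$ be a small constant to be fixed at the end. The constants below do not depend on $\theta$. Put
\[
\eta=\theta R/\sqrt s\le\theta,\qquad a=1/(1+\eta),\qquad\delta=\theta\zeta^{1/4},\qquad\varepsilon=(1-a)\delta^2 .
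\]
Then
\begin{equation}\label{eps}
q\varepsilon^2\asymp\theta^6\rho,\qquad\varepsilon J^\alpha\le\varepsilon J^\beta\lesssim\eta .
\end{equation}
For $\bH\in{\cal H}$ and a 1-periodic $2q\times p_1$ function $\bZ$, define
\begin{equation}\label{pair}
\bS_x=\begin{bmatrix}\bI&\bZ\\\bZ^H&\bI\end{bmatrix},\qquad\bDl_H=\begin{bmatrix}\eta\bI&{\bm0}\\{\bm0}&-\varepsilon\bH\end{bmatrix},\qquad\bS_y=(\bS_x^{-1}+\bDl_H)^{-1}.
\end{equation}
Let $\bV=(\bI+\varepsilon\bH)^{-1}$, and let ${\bm P}_H$ be the $q\times p_1$ matrix that selects the coordinates on which $\bH$ is nonzero.

{\it Lemma 8}. (i) Suppose that $\sup_f\|\bZ(f)\|$ and the $\alpha$-H\"older constant of $\bZ$ in operator norm are at most $C\theta$. Then the pair (\ref{pair}) lies in ${\cal P}$ for small $\theta$.

(ii) Let $\bU(f)$ be $2q\times q$ with $\bU^H\bU=\bI$, and let
\begin{equation}\label{Z}
\bZ=\delta\,\bU{\bm P}_H(\bH\bV)^{1/2}.
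\end{equation}
Then
\begin{equation}\label{Sy}
\bS_y=\begin{bmatrix}a\bI+\bW&a\bZ\bV^{-1}\\a\bV^{-1}\bZ^H&\bI\end{bmatrix},\qquad\bW=a^2\bZ(\bV^{-2}-\bV^{-1})\bZ^H,
\end{equation}
and $\|\bW(f)\|_F^2\lesssim q\varepsilon^2\delta^4\lesssim\delta^4$.

{\it Proof}. (i) The difference for the real pair has $6q\le s$ nonzero entries. By Lemma 7 and (\ref{eps}), the norms and the H\"older constant in (C3) are at most $C\sqrt q(\eta+\varepsilon J^\beta)\le C\theta R$. In operator norm, the size and the $\alpha$-H\"older constant of $\bDl_H$ are at most $C(\eta+\varepsilon J^\alpha)\le C\theta$. Matrix inversion is Lipschitz near $\bI$. Hence both PSDs are within $C\theta$ of $\bI$ and have $\alpha$-H\"older constants at most $C\theta$.

(ii) Fix $f$ and view $\bS_x$ as the covariance of a proper Gaussian vector $({\bm u},{\bm v})$. Adding a matrix to one diagonal block of a precision matrix adds it to the marginal precision of that block, and leaves the conditional law of the other block unchanged. Adding $\eta\bI$ to the first block therefore gives covariance blocks $a\bI$, $a\bZ$ and
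\[
\bI-(1-a)\bZ^H\bZ=\bI-\varepsilon\bH\bV=\bV .
\]
Under this law, ${\bm u}$ given ${\bm v}$ has mean $a\bZ\bV^{-1}{\bm v}$ and covariance $a\bI-a^2\bZ\bV^{-1}\bZ^H$. Adding $-\varepsilon\bH$ to the second block turns the marginal precision of ${\bm v}$ into $\bV^{-1}-\varepsilon\bH=\bI$. This gives (\ref{Sy}). The matrix $\bW$ has rank at most $q$ and norm at most $C\varepsilon\delta^2$, and $q\varepsilon^2\lesssim1$ by (\ref{eps}). $\quad\blacksquare$

Let $P_0$ be the law of the data for the white pair $\bS_x=\bI$, $\bS_y=\diag(a\bI,\bI)$. Apart from the small matrix $\bW$, the pair in Lemma 8(ii) differs from this one only in off-diagonal blocks that are linear in $\bU$. We now randomize $\bU$ to make those blocks hard to detect.

Let $T=2\lceil\zeta^{-1/(4\alpha)}\rceil$. Since $K_*\ge1$, we have $n/K_*\le T\le2n$. For $k\in[T]$ define
\[
\psi_k(f)=\cos\Big(\frac\pi2\min\{1,\,T\operatorname{dist}(f,k/T+\mathbb{Z})\}\Big).
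\]
At any $f$, at most one even-indexed and one odd-indexed $\psi_k$ are nonzero. Moreover $\sum_k\psi_k^2=1$ and $\int_0^1\psi_k^2=1/T$. For a tuple $Q=({\bm Q}_1,\ldots,{\bm Q}_T)$ of $q\times q$ unitary matrices, let
\[
\bU_Q(f)=\begin{bmatrix}\sum_{k\ {\rm even}}\psi_k(f){\bm Q}_k\\[2pt]\sum_{k\ {\rm odd}}\psi_k(f){\bm Q}_k\end{bmatrix}.
\]
Then $\bU_Q^H\bU_Q=\bI$, the function $\bU_Q$ is $CT$-Lipschitz in operator norm, and
\begin{equation}\label{iso}
\int_0^1\|\bU_Q-\bU_{\tilde Q}\|_F^2\,df=\frac1T\sum_k\|{\bm Q}_k-\tilde{\bm Q}_k\|_F^2 .
\end{equation}
Let $P_H$ be the law of the data under (\ref{pair}) and (\ref{Z}) with $\bU=\bU_Q$, averaged over independent Haar distributed ${\bm Q}_k$.

We need the following result of Meckes and Meckes \cite[Corollary 17]{Meckes2013}. If a real function $F$ of independent Haar unitary $q\times q$ matrices is $L$-Lipschitz for the metric $(\sum_k\|{\bm Q}_k-\tilde{\bm Q}_k\|_F^2)^{1/2}$, then $P(F\ge\E F+u)\le\exp(-qu^2/(12L^2))$ for $u>0$. Applied to $\pm F$, this shows that $F-\E F$ is sub-Gaussian, so
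\begin{equation}\label{mm}
\ln\E e^{F-\E F}\le CL^2/q .
\end{equation}

{\it Lemma 9}. For small $\theta$ and every $\bH\in{\cal H}$, $\KL(P_H\|P_0)\lesssim n^2\delta^4/T\le\theta^4n\zeta K_*$.

{\it Proof}. Let $\bar P_H$ be the mixture obtained by deleting $\bW$ from (\ref{Sy}). By joint convexity of the divergence, (\ref{klg}), Lemma 8 and $T\le2n$,
\[
\KL(P_H\|\bar P_H)\lesssim n\delta^4\le2n^2\delta^4/T .
\]
The variational inequality $\E_Pg\le\KL(P\|\bar P)+\ln\E_{\bar P}e^g$, with $g=\ln(d\bar P_H/dP_0)$, gives
\begin{equation}\label{tri}
\KL(P_H\|P_0)\le2\KL(P_H\|\bar P_H)+\ln\int\Big(\frac{d\bar P_H}{dP_0}\Big)^2dP_0 .
\end{equation}

It remains to bound the integral. Rescale the first block of $\by$ by $a^{-1/2}$, so that $P_0$ is standard. Given $Q$, the two samples under $\bar P_H$ are independent. After a reordering of coordinates their covariances are $\bI+\bA_1$ and $\bI+\bA_2$, where
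\[
\bA_l=\begin{bmatrix}{\bm0}&{\sf Z}_l\\{\sf Z}_l^H&{\bm0}\end{bmatrix},\qquad{\sf Z}_1={\sf T}_n(\bZ),\qquad{\sf Z}_2={\sf T}_n(\sqrt a\,\bZ\bV^{-1}).
\]
Both symbols equal $\bU_Q$ times a function that does not depend on $Q$ and has norm at most $2\delta$. So ${\sf Z}_l$ is complex-linear in $Q$. By (\ref{toep}) and (\ref{iso}),
\begin{equation}\label{Zb}
\|{\sf Z}_l\|\le\frac12,\qquad\|{\sf Z}_l\|_F^2\le4nq\delta^2,\qquad\|{\sf Z}_l(Q)-{\sf Z}_l(\tilde Q)\|_F^2\le\frac{4n\delta^2}T\sum_k\|{\bm Q}_k-\tilde{\bm Q}_k\|_F^2 .
\end{equation}
Let $g_A$ be the proper Gaussian density with covariance $\bI+\bA$. For Hermitian $\bA,\bA'$ of norm at most $1/2$, a Gaussian integral gives $\int g_Ag_{A'}/g_0=1/\det(\bI-\bA\bA')$. Let primes refer to an independent copy $Q'$ of $Q$. The block structure gives $\det(\bI-\bA_l\bA_l')=|\det(\bI-{\sf Z}_l^H{\sf Z}_l')|^2$. The integral in (\ref{tri}) therefore equals $\E e^{F(Q,Q')}$, where
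\[
F(Q,Q')=-2\sum_{l=1}^2\ln|\det(\bI-{\sf Z}_l^H{\sf Z}_l')|=2\sum_{l=1}^2\sum_{j\ge1}\frac1j{\rm Re}\tr\big(({\sf Z}_l^H{\sf Z}_l')^j\big).
\]

Fix $Q'$. Multiplying every ${\bm Q}_k$ by $e^{\iota\phi}$ preserves the law of $Q$ and multiplies the $j$th trace by $e^{-\iota j\phi}$. Hence $F$ has mean zero in $Q$. On the convex set $\|{\sf Z}\|\le1/2$, the derivative of $\ln|\det(\bI-{\sf Z}^H{\sf Z}_l')|$ in a direction $\dot{\sf Z}$ is at most $\frac43\|{\sf Z}_l'\|_F\|\dot{\sf Z}\|_F$ in modulus. By (\ref{Zb}), $F$ is Lipschitz in $Q$ with constant $L\lesssim n\delta^2\sqrt{q/T}$. Now (\ref{mm}) gives $\E e^F\le\exp(Cn^2\delta^4/T)$, and (\ref{tri}) completes the proof. $\quad\blacksquare$

{\it Proof of Theorem 3}. We use Fano's inequality as follows. Suppose that to each $\bH\in{\cal H}$ we attach a data law that is a mixture of members of ${\cal P}$, all with difference $\bDl_H$, and whose divergence from $P_0$ is at most $C\theta^4s\Lambda$. Let $\bH$ be uniform on ${\cal H}$. By Lemma 7, for small $\theta$ the mutual information between $\bH$ and the data is at most $\frac14\ln|{\cal H}|$. Every rule for identifying $\bH$ then errs with probability at least $1-\frac14-\frac{\ln2}5>\frac12$. By Lemma 7 and (\ref{eps}), $\|\bDl_H-\bDl_{H'}\|_2^2\ge c\theta^6\rho$ for $\bH\ne\bH'$. Rounding an estimator to the nearest candidate now yields the theorem. There are three cases.

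{\it Case 1: $\rho=\max\{\rho_1,\rho_2\}$}. Use (\ref{pair}) with $\bZ={\bm0}$. By Lemma 8(i) the pair lies in ${\cal P}$. By (\ref{klg}), (\ref{eps}) and Lemma 6, its divergence from $P_0$ is at most $Cnq\varepsilon^2\lesssim\theta^6n\rho=\theta^6s\Lambda$. Fano's inequality applies.

If Case 1 does not hold, Lemma 6 gives $\alpha<\beta/2$, and so $J\le T$. We assume this below.

{\it Case 2: $\rho=\max\{\rho_4,\rho_5\}$}. Use the mixtures $P_H$. The nonzero entries of $\bH$ are at least $1/2$, so $(\bH\bV)^{1/2}$ is $CJ$-Lipschitz. For every $Q$, the function (\ref{Z}) therefore satisfies $\|\bZ\|\le\delta\le\theta$ and
\[
\|\bZ(f)-\bZ(f')\|\lesssim\delta\min\{1,T|f-f'|\}\le\delta T^\alpha|f-f'|^\alpha\lesssim\theta|f-f'|^\alpha .
\]
By Lemma 8(i), all components of $P_H$ lie in ${\cal P}$. By Lemmas 9 and 6, $\KL(P_H\|P_0)\lesssim\theta^4n\zeta K_*=\theta^4s\Lambda$. Fano's inequality applies again.

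{\it Case 3: $\rho=\rho_3$}. Now $\delta=\theta n^{-\alpha}$, and two hypotheses suffice. Let $\bH$ be a constant coordinate projection of rank $q$, for which Lemma 8 holds with the same proof. Use (\ref{pair}) and (\ref{Z}) with $\bU(f)=e^{\iota2\pi nf}[\bI\;\;{\bm0}]^\top$. The $\alpha$-H\"older constant of $\bZ$ is at most $C\delta n^\alpha=C\theta$, so this pair lies in ${\cal P}$.

The Toeplitz matrices involve only lags smaller than $n$, so ${\sf T}_n(\bZ)={\sf T}_n(\bZ\bV^{-1})={\bm0}$. Also $\bW=a^2\delta^2\varepsilon\diag(\bI,{\bm0})$ is constant. By (\ref{Sy}), the data have exactly the same law as under the white pair
\[
\bS_x=\bI,\qquad\bS_y=\diag(a\bI+\bW,\bI).
\]
Since ${\bm0}\preceq\bW\preceq(1-a)\bI$, the difference for this white pair is constant and diagonal. It has entries in $[0,\eta]$ on the first block and zeros on the second, so this pair also lies in ${\cal P}$. The two differences are at squared distance at least $q\varepsilon^2/2\ge c\theta^6\rho$. Under one of the two pairs, any estimator is at least half of this distance from the truth with probability at least $1/2$. $\quad\blacksquare$

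\end{document}
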